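# One Realizable Importance Weight Suffices for Optimal Policy Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce W-Bet (importance Weights Betting on rollouts), an algorithm that fine-tunes the behavior policy of an offline reinforcement learning (RL) problem using ordinary online episodes. Its one representation assumption is that a class $\mathcal W$ contains the importance weight of the policy we compete with. It needs no value function class, completeness condition, action gap, or structure on the dynamics. We prove the following.

1. After $N$ episodes, its suboptimality is $O\big(\frac{C}{1-\gamma}\sqrt{\log|\mathcal W|/N}\big)$, where $C$ is the $\ell_2$ concentrability of that one policy and $\gamma$ is the discount factor.
2. For small target error and large classes, this rate is minimax optimal in $N$, $C$, $|\mathcal W|$ and $\gamma$ jointly. Offline data alone requires exponentially many trajectories.
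3. W-Bet matches the behavior policy in expectation up to $O(1/((1-\gamma)N))$, even if $\mathcal W$ is entirely wrong.

We also give an oracle-efficient variant for general classes and a polynomial-time variant for linear weights.

## 1 Introduction

Offline RL seeks a good policy from data logged by a behavior policy. Logged data rarely covers the whole environment, so the natural goal is to compete with any policy that it does cover. Pessimistic algorithms achieve this with general function approximation (Xie et al., 2021a; Cheng et al., 2022). Their *coverage* assumption concerns only the comparator.

*Representation* assumptions have not been weakened to the same degree. The A-Crab algorithm of Zhu, Rashidinejad and Jiao (2023) needs a class $\mathcal W$ containing the comparator's importance weight $w^\pi=d^\pi/\mu$. It also needs a class containing the $Q$-function of every candidate policy. Methods that realize only two functions require a regularized problem (Zhan et al., 2022) or an action gap (Chen and Jiang, 2022). Realizing $Q^\star$ is insufficient even with Bellman completeness (Liu et al., 2026).

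Zhu et al. suggest adding a limited amount of online fine-tuning. Known guarantees with interaction, however, also constrain many functions at once. Conservative policy iteration and policy search by dynamic programming need a policy class closed under improvement (Kakade and Langford, 2002; Bagnell et al., 2003). Hybrid Q-learning needs Bellman completeness and low bilinear rank (Song et al., 2023). Without completeness, there are exponential lower bounds for learning within a policy class, even one that contains an optimal policy (Krishnamurthy et al., 2025; Li, 2026). This leaves a basic question:

> *Can one learn at the optimal rate when coverage and realizability are both assumed for the comparator alone?*

We show that one can with online fine-tuning. The function to realize is the importance weight, and under this assumption interaction is necessary. Appendix A covers further related work.

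**Table 1.** Guarantees with general function approximation. Here $N$ counts samples or episodes.

| Work | Access | Representation and structure | Suboptimality |
|---|---|---|---|
| Xie et al. (2021a) | Offline | All $Q^{\pi'}$, Bellman completeness | $N^{-1/2}$ |
| Zhan et al. (2022) | Offline | Regularized optimal value and weight | $N^{-1/6}$ |
| Chen and Jiang (2022); Liu et al. (2026) | Offline | $Q^\star$, $w^{\pi^\star}$, action gap | $N^{-1/2}/\mathrm{gap}$ |
| Zhu et al. (2023) | Offline | All $Q^{\pi'}$, and $w^\pi$ | $N^{-1/2}$ |
| Bagnell et al. (2003) | Rollouts from $\mu$ | Policy completeness | $N^{-1/2}$ |
| Song et al. (2023) | Offline and online | Bellman completeness, bilinear rank | $N^{-1/2}$ |
| **W-Bet** | Rollouts from $\mu$ | $w^\pi$ **only** | $N^{-1/2}$ |

### 1.1 Contributions

**1. Learning from one realizable function.** Theorem 1 recovers the leading term of A-Crab's bound, with online episodes in place of offline samples and without its value and policy classes. To our knowledge, it is the first polynomial guarantee for model-free policy optimization in general MDPs whose assumptions concern only the comparator, with no gap or regularization. It also allows misspecification and coverage weaker than $\ell_2$.

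**2. A matching lower bound.** Theorem 3 shows that the number of episodes is optimal, including its dependence on the horizon. The bound persists with exponentially many offline trajectories.

**3. Policy improvement without realizability.** Theorem 2 protects the value of the behavior policy in every MDP and for every class $\mathcal W$.

**4. Efficient computation and use of offline data.** Theorem 4 reduces fine-tuning to supervised learning over $\mathcal W$. Offline data can replace knowledge of the behavior policy (Proposition 1). It can also remove almost all of the online cost when a proposed value class happens to be correct (Proposition 2).

## 2 Background

**Notation.** Write $z=(s,a)$, $\|f\|_{p,\mu}=(\mathbb E_\mu|f|^p)^{1/p}$, $x_+=\max\{x,0\}$ and $[K]=\{1,\dots,K\}$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\tilde O$ hides logarithms.

### 2.1 Markov decision process

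Consider a discounted MDP with an arbitrary state space $\mathcal S$, a finite action set $\mathcal A$, rewards in $[0,1]$, discount $\gamma$ and initial distribution $\rho$. Let $V_{\max}=1/(1-\gamma)$.

A stationary policy $\pi$ has value functions $V^\pi,Q^\pi$ with values in $[0,V_{\max}]$, and advantage $A^\pi=Q^\pi-V^\pi$. Its occupancy and normalized value are
$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi\big((s_t,a_t)\in\cdot\big),\qquad J(\pi)=(1-\gamma)\mathbb E_\rho[V^\pi]\in[0,1].$$
The performance difference lemma (Kakade and Langford, 2002) states that
$$J(\pi)-J(\pi')=\mathbb E_{d^\pi}[A^{\pi'}].\tag{1}$$
A mixture of policies draws one component at the start of an episode, so its value is the average of their values.

### 2.2 Offline data and online fine-tuning

As in Zhu et al. (2023), $\mu$ denotes both the behavior policy and its occupancy. Offline data consists of $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$.

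The learner may also run $N\ge2$ online episodes, one after another. Each starts from $\rho$. The learner chooses the actions and when to stop, and has no simulator. We assume that it knows the action probabilities $\mu(a|s)$, as in the fine-tuning model of Xie et al. (2021b). Proposition 1 learns them from data instead.

### 2.3 Function approximation and coverage

The learner is given a class $\mathcal W$ of functions $w:\mathcal S\times\mathcal A\to[0,\infty)$ with finite mean under $\mu$. The class is finite except in Section 4.4. Its members need not be bounded, normalized, or equal to the weight of any policy.

**Assumption 1 (Single-policy realizability).** The comparator $\pi$ satisfies $w^\pi:=d^\pi/\mu\in\mathcal W$.

This is Assumption 3 of Zhu et al. (2023). We use their coverage coefficient $C^\pi_{\ell_2}=\|w^\pi\|_{2,\mu}\ge1$. Misspecification is measured by
$$\epsilon(\pi,w)=\sup_{\pi'}\big(\mathbb E_{d^\pi}[A^{\pi'}]-\mathbb E_\mu[wA^{\pi'}]\big)_+\ \le\ V_{\max}\|d^\pi-w\mu\|_1 .$$
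This is zero for $w=w^\pi$, and it is defined even when $\pi$ leaves the support of $\mu$.

**Example 1 (Exogenous noise).** Suppose that $s$ is emitted from, and determines, a pair $(y,\xi)$. The component $y$ is a controlled chain on a finite set $\mathcal Y$. The component $\xi$ is an independent stationary Markov chain that actions do not affect. Suppose $y=\phi(s)$ for an unknown $\phi$ in a finite class $\Phi$.

If $\mu$ and $\pi$ act on $y$ alone, the noise and emission factors cancel in $d^\pi/\mu$. Hence $w^\pi(s,a)=g(\phi(s),a)$ for some table $g$. Tables with entries in $\{0,1/N,\dots,N\}$ give a class with $\log|\mathcal W|\le\log|\Phi|+|\mathcal Y||\mathcal A|\log(N^2+1)$. Rounding $g$ down costs at most $(1+(C^\pi_{\ell_2})^2)/N$ in $\ell_1$. Rewards may depend on $s$ arbitrarily, so no small class need contain any value function.

## 3 Importance Weights Betting on Rollouts

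### 3.1 From A-Crab to W-Bet

By (1), the suboptimality of any policy $\pi'$ equals $\mathbb E_\mu[w^\pi A^{\pi'}]$. A-Crab accesses the advantage through a critic, which is why it must model the value of every candidate. A rollout samples the advantage without modeling it. The difficulty is to improve a policy from such samples without fitting either the advantage or its greedy policy.

For a nonnegative function $u$, define the tilted policy
$$\pi_u(a|s)\propto\mu(a|s)\,u(s,a),$$
with $\pi_u(\cdot|s)=\mu(\cdot|s)$ if the normalizer is zero. Lemma 1 shows that
$$\mathbb E_\mu[uA^{\pi_u}]=0,\qquad\text{while}\qquad \mathbb E_\mu[w^\pi A^{\pi_u}]=J(\pi)-J(\pi_u).$$
The first identity holds whether or not $u\mu$ is an occupancy.

We therefore let each candidate weight bet on the sampled advantage, and we tilt the policy by the total amount staked. The total bet is then fair. The true weight, however, profits in expectation whenever our policy is worse than $\pi$. Its wealth cannot exceed the total, so this cannot continue for long.

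### 3.2 Main algorithm

The following subroutine uses one episode, of expected length at most $2V_{\max}$.

> **Probe$(\pi')$**
> 1. Draw $T,T'$ independently with $\mathbb P(T=t)=\mathbb P(T'=t)=(1-\gamma)\gamma^t$ for $t\ge0$.
> 2. Follow $\mu$ for $T$ steps, reaching $s$. Draw $a\sim\mu(\cdot|s)$ and a uniform sign $\sigma$.
> 3. If $\sigma=1$, play $a$ and then follow $\pi'$. If $\sigma=-1$, follow $\pi'$ from $s$.
> 4. Return $z=(s,a)$ and $Y=\sigma(2r_{T+T'}-1)\in[-1,1]$.

Fix a finite set of stakes $\Lambda\subset(0,\infty)$ and a parameter $\eta\in(0,1/2]$. Unless stated otherwise, $\Lambda=\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}$. The list of bets $\mathcal B$ consists of:

- the baseline bet $b_0\equiv\sqrt{\eta/N}$, with initial wealth $q(b_0)=1-\eta$;
- for each $(w,\lambda)\in\mathcal W\times\Lambda$, the bet $b_{w,\lambda}=\min\{\lambda w,1/2\}$, with $q(b_{w,\lambda})=\eta/(|\mathcal W||\Lambda|)$.

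Every bet takes values in $[0,1/2]$, and the initial wealths sum to one.

> **Algorithm 1: W-Bet**
> 1. Set $Z_0(b)=q(b)$ for all $b\in\mathcal B$.
> 2. For $k=1,\dots,N$:
>    - Set $u_k=\sum_bZ_{k-1}(b)\,b$ and $\pi_k=\pi_{u_k}$.
>    - Obtain $(z_k,Y_k)$ from Probe$(\pi_k)$.
>    - Set $Z_k(b)=Z_{k-1}(b)\,(1+b(z_k)Y_k)$ for all $b$.
> 3. Output the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_N$.

## 4 Theoretical Analysis

### 4.1 Performance guarantee of W-Bet

Section 5 sketches the proof of the main result, and Appendix B gives it in full.

**Theorem 1 (Main theorem).** Fix any MDP and any finite class $\mathcal W$.

(a) Let $\delta\in(0,1)$ and $L=\log\frac{2|\mathcal W||\Lambda|}{\eta\delta}$. With probability at least $1-\delta$, simultaneously for all policies $\pi$, all $w\in\mathcal W$ and all $p\in(1,2]$,
$$J(\pi)-J(\bar\pi)\le 7V_{\max}\max\{1,\|w\|_{p,\mu}\}\Big(\frac LN\Big)^{1-1/p}+\epsilon(\pi,w).$$
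In particular, every $\pi$ satisfying Assumption 1 has
$$J(\pi)-J(\bar\pi)\le7V_{\max}C^\pi_{\ell_2}\sqrt{L/N}.$$

(b) Suppose Assumption 1 holds and $C^\pi_{\ell_2}\le C$ for a known $C$. With $\eta=1/2$ and the single stake $\lambda=C^{-1}\sqrt{\log(2|\mathcal W|)/N}$,
$$\mathbb E[J(\pi)-J(\bar\pi)]\le3V_{\max}C\sqrt{\log(2|\mathcal W|)/N}.$$

**Cost of the class.** Trying each policy $\pi_w$ separately takes a number of episodes proportional to $|\mathcal W|$. W-Bet pays $\log|\mathcal W|$, although all but one member of the class may be unrelated to the MDP. In Example 1, its suboptimality is $\tilde O\big(V_{\max}C^\pi_{\ell_2}\sqrt{(\log|\Phi|+|\mathcal Y||\mathcal A|)/N}\big)$.

**Adaptation to coverage.** Part (a) involves only the norm of the comparator's weight, which the algorithm need not know. A finite moment of any order $p>1$ suffices. The bound has no separate dependence on the number of actions.

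### 4.2 W-Bet for robust policy improvement

The robust policy improvement guarantees of Cheng et al. (2022) and Zhu et al. (2023) assume all-policy value realizability. The next result, proved in Appendix C, assumes no realizability.

**Theorem 2 (Robust policy improvement).** For every MDP and every choice of $\mathcal W$, $\Lambda$ and $\eta$,
$$\mathbb E[J(\bar\pi)]\ge J(\mu)-3V_{\max}\sqrt{\eta/N}.$$

Taking $\eta=1/N$ makes the loss at most $3V_{\max}/N$ and adds only $\log N$ to $L$.

### 4.3 Optimality and the necessity of interaction

**Theorem 3 (Lower bound).** Let $V_{\max}\ge48$, $H=\lfloor V_{\max}/4\rfloor$ and $C\ge2$. Let $M\ge V_{\max}^6C^8$ and $n,N\ge0$ be integers with $n+N\ge1$. There exist a family of finite MDPs, a known behavior policy and a class $\mathcal W$ of size $M$ with the following properties.

1. In every MDP of the family, $\mathcal W$ contains the weight of an optimal policy $\pi^\star$, and $\|w\|_{2,\mu}\le C$ for all $w\in\mathcal W$.
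2. Every learner that uses $n$ complete offline trajectories and $N$ online episodes has, on some MDP of the family,
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\gtrsim\min\Big\{1-\gamma,\ V_{\max}C\sqrt{\frac{\log M}{N+2^{-H}n}}\Big\}.$$

The learner may be randomized, and its output may be history dependent.

The proof is in Appendix D. Together with Theorem 1(b), it determines the minimax number of online episodes for error $\varepsilon\le c(1-\gamma)$, where $c$ is a small absolute constant:
$$\Theta\Big(\frac{C^2\log|\mathcal W|}{(1-\gamma)^2\varepsilon^2}\Big).$$
A purely offline learner needs at least $2^H$ times as many trajectories, up to a constant factor. Thus A-Crab's value assumption cannot simply be deleted offline. Some lower limit on $M$ is necessary, since a small class can be searched by evaluating each $\pi_w$.

### 4.4 Computational efficiency

Algorithm 1 enumerates $\mathcal W$. Its update can be replaced by other online learners, as Appendix E shows. Let $\mathfrak R_N(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}\frac1N\sum_{t=1}^N\zeta_tw(z_t)$, where $z_t\sim\mu$ and the $\zeta_t$ are uniform signs, all independent.

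**Theorem 4 (Efficient variants).** Each of the following guarantees is achieved with $N$ online episodes.

(a) Suppose $w^\pi=\langle\theta^\star,\varphi\rangle$ for known features $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$, with known bounds $\|\theta^\star\|\le R$ and $\mathbb E_\mu\|\varphi\|^2\le\kappa^2$. An algorithm using $O(d|\mathcal A|)$ operations per environment step achieves
$$\mathbb E[J(\pi)-J(\bar\pi)]\le V_{\max}R\kappa/\sqrt N.$$

(b) Let $\mathcal W$ be a possibly infinite class with values in $[0,B]$ that satisfies Assumption 1. Suppose an oracle computes $\sup_{w\in\mathcal W}\sum_{t=1}^Ny_tw(z_t)$ for given points and labels $y_t\in[-1,1]$. An algorithm using $O(B^2N^3)$ offline state-action pairs and $O(B^2N|\mathcal A|)$ oracle calls per environment step achieves
$$\mathbb E[J(\pi)-J(\bar\pi)]\le V_{\max}\big(\mathfrak R_N(\mathcal W)+1/\sqrt N\big).$$

Part (a) assumes no linearity of rewards, transitions or values. Part (b) depends on the ordinary Rademacher complexity of supervised learning.

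### 4.5 Using the offline data

Zhu et al. (2023) assume that the behavior policy belongs to a known finite class $\Pi$. Under the same assumption, we can run W-Bet on a cloned policy.

**Proposition 1 (Unknown behavior policy).** Suppose $\mu\in\Pi$ is unknown and Assumption 1 holds. Let $L_0=\log(|\mathcal W||\Lambda|/\eta)$. With $n$ offline samples and $N$ online episodes, one can achieve
$$\mathbb E[J(\pi)-J(\bar\pi)]\le6V_{\max}C^\pi_{\ell_2}\sqrt{\frac{L_0}N+\frac{2V_{\max}\log|\Pi|}n}.$$

A value class can also be used without being trusted. Its correctness then affects only the online budget.

**Proposition 2 (Adaptive online budget).** Suppose Assumption 1 holds, and every $w\in\mathcal W$ satisfies $w\le B$ and $\|w\|_{2,\mu}\le C$. Let $\mathcal V$ be any finite class of functions $\mathcal S\to[0,V_{\max}]$. Let $\varepsilon,\delta\in(0,1)$ and, with a large enough constant,
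$$n\gtrsim\Big(\frac{V_{\max}^2C^2}{\varepsilon^2}+\frac{V_{\max}B}{\varepsilon}\Big)\log\frac{2|\mathcal W||\mathcal V|}\delta .$$
There is a procedure for which the following hold with probability at least $1-3\delta$.

- It returns $\hat\pi$ with $J(\pi)-J(\hat\pi)\le4\varepsilon$, using $\tilde O(V_{\max}^2C^2\varepsilon^{-2}\log(2|\mathcal W|/\delta))$ online episodes.
- If $V^{\pi_w}\in\mathcal V$ for all $w\in\mathcal W$, it uses only $\lceil\log(2/\delta)/(2\varepsilon^2)\rceil$ online episodes.

Both propositions are proved in Appendix F.

## 5 Proof Sketch

The upper bounds rest on one lemma, which turns suboptimality into regret.

**Lemma 1 (Reduction to online linear learning).** Let $u\ge0$ be $\mu$-integrable, and let $(z,Y)$ be returned by Probe$(\pi_u)$. Then
$$z\sim\mu,\qquad\mathbb E[Y|z]=(1-\gamma)A^{\pi_u}(z),\qquad\mathbb E_\mu[uA^{\pi_u}]=0.$$
Consequently, whenever $w^\pi$ exists,
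$$J(\pi)-J(\pi_u)=V_{\max}\,\mathbb E\big[(w^\pi(z)-u(z))\,Y\big].\tag{2}$$

*Proof.* The law of $T$ gives $z\sim\mu$. Given $z$, the mean of $r_{T+T'}$ is $(1-\gamma)Q^{\pi_u}(z)$ if $\sigma=1$ and $(1-\gamma)V^{\pi_u}(s)$ if $\sigma=-1$. Averaging over $\sigma$ gives the second claim.

Let $\bar u(s)=\sum_a\mu(a|s)u(s,a)$. At every state,
$$\sum_a\mu(a|s)u(s,a)A^{\pi_u}(s,a)=\bar u(s)\sum_a\pi_u(a|s)A^{\pi_u}(s,a)=0.$$
This proves the third claim. Combining these claims with (1) gives (2). ∎

*Proof sketch of Theorem 1.* The total wealth changes by $u_k(z_k)Y_k$ in round $k$. By Lemma 1 it is a martingale, so it is unlikely to become large.

Now consider the bet $b_{w^\pi,\lambda}$. Its log-wealth starts above $-L$. In round $k$, its expected increment is at least
$$\lambda(1-\gamma)\big(J(\pi)-J(\pi_k)\big)-O\big(\lambda^2(C^\pi_{\ell_2})^2\big).$$
Since its wealth never exceeds the total,
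$$(1-\gamma)\big(J(\pi)-J(\bar\pi)\big)\lesssim\lambda(C^\pi_{\ell_2})^2+\frac L{\lambda N}.$$
Some stake in $\Lambda$ balances the two terms.

## 6 Discussion

Once the learner can roll out from the behavior distribution, the comparator's importance weight is the only function it needs to represent. The resulting rate is optimal, and the same assumption is exponentially costly offline.

Several limits remain. The behavior policy must be known or learnable, and the output is a mixture that need not equal any $\pi_w$. The lower bound matches only for errors of order at most $1-\gamma$ and sufficiently large classes. The oracle-efficient variant uses cubically many offline samples. It would also be useful to know how few policy updates suffice, since W-Bet updates after every episode.

## A Related Work

### A.1 Occupancies and importance weights

Abbasi-Yadkori et al. (2014) compete with occupancies in a given linear span. They study planning and need entries of the transition operator applied to the features. Van der Laan and Kallus (2026) show that ratio realizability suffices to *evaluate* a given policy offline. Amortila et al. (2024) use ratios for online exploration, assuming value realizability, ratios for all pairs of policies, and coverability.

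The zero-advantage identity in Lemma 1 also underlies primal-dual analyses such as Cheng et al. (2020), which pair the occupancy learner with a value learner. Here a rollout replaces the value learner. The offline certificate in Proposition 2 is a minimax value bound of the kind introduced by Jiang and Huang (2020).

### A.2 Learning from a reference distribution

The closest positive result is that of Bagnell et al. (2003). They need no completeness when the rollout distribution is itself close to the comparator's state distribution. Theorem 1 requires only that one unknown reweighting, out of exponentially many, match the comparator's occupancy. Its proof also applies to arbitrary reset distributions.

Li (2026) gives a $2^{\Omega(H)}$ lower bound at horizon $H$ for proper deterministic learners, under policy realizability and constant all-policy concentrability. This extends the agnostic lower bound of Krishnamurthy et al. (2025).

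For exogenous noise, Efroni et al. (2022) assume nearly deterministic controlled dynamics, and Mhammedi et al. (2024) use a simulator. Example 1 needs neither, but it needs a covering behavior policy that ignores the noise.

### A.3 Techniques

The wealth update is the Prod rule (Cesa-Bianchi et al., 2007), applied to experts with state-dependent confidence (Freund et al., 1997; Blum and Mansour, 2007). The heavy prior on a baseline follows Even-Dar et al. (2008). Theorem 4(b) uses the random playouts of Rakhlin et al. (2012). Hiding latent states behind a random partition is a standard lower-bound device (Foster et al., 2022), and the resampling actions are inspired by Jia et al. (2024).

## B Theoretical Analysis of the Main Theorem

### B.1 Key lemma

Write $m_k(b)=(1-\gamma)\mathbb E_\mu[bA^{\pi_k}]$ and $\bar m(b)=\frac1N\sum_km_k(b)$.

**Lemma 2 (No bet is profitable).**

(i) With probability at least $1-\delta$, every $b\in\mathcal B$ satisfies $\bar m(b)\le2\|b\|_{2,\mu}^2+\frac2N\log\frac2{\delta q(b)}$.

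(ii) Every $b\in\mathcal B$ satisfies $\mathbb E[\bar m(b)]\le\|b\|_{2,\mu}^2+\frac1N\log\frac1{q(b)}$.

*Proof.* Let $Z_k=\sum_bZ_k(b)$. Then $Z_k-Z_{k-1}=u_k(z_k)Y_k$, so $\mathbb E Z_N=1$ by Lemma 1.

Fix $b$ and let $X_k=b(z_k)Y_k\in[-1/2,1/2]$. Given the past, $X_k$ has mean $m_k(b)$ and second moment at most $\|b\|_{2,\mu}^2$.

(i) For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. Hence
$$\mathbb E\big[(1+X_k)^{-1}\mid\text{past}\big]\le\exp\big(-m_k(b)+2\|b\|_{2,\mu}^2\big).$$
By iterated conditioning, the variable
$$S(b)=\exp\big(N\bar m(b)-2N\|b\|_{2,\mu}^2\big)\,q(b)/Z_N(b)$$
has mean at most one. By Markov's inequality, with probability at least $1-\delta$ we have both $Z_N\le2/\delta$ and $\sum_bq(b)S(b)\le2/\delta$. On this event, for every $b$,
$$\exp\big(N\bar m(b)-2N\|b\|_{2,\mu}^2\big)=S(b)\,\frac{Z_N(b)}{q(b)}\le\Big(\frac2{\delta q(b)}\Big)^2 .$$

(ii) Use Jensen's inequality, $Z_N\ge Z_N(b)$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$:
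$$0\ge\mathbb E\log Z_N\ge\log q(b)+N\,\mathbb E[\bar m(b)]-N\|b\|_{2,\mu}^2 .\qquad∎$$

### B.2 Proof of Theorem 1

Let $b=b_{w,\lambda}$, so that $\lambda w=b+(\lambda w-1/2)_+$. Since $(1-\gamma)|A^{\pi_k}|\le1$, equation (1) gives
$$\lambda(1-\gamma)\big(J(\pi)-J(\bar\pi)-\epsilon(\pi,w)\big)\le\bar m(b)+\mathbb E_\mu[(\lambda w-1/2)_+].\tag{3}$$

**Part (a).** Work on the event of Lemma 2(i), and put $c=\max\{1,\|w\|_{p,\mu}\}$. For $x\ge0$ and $p\in(1,2]$, both $\min\{x,1/2\}^2$ and $(x-1/2)_+$ are at most $x^p$. Therefore (3) yields, for every $\lambda\in\Lambda$,
$$(1-\gamma)\big(J(\pi)-J(\bar\pi)-\epsilon(\pi,w)\big)\le3\lambda^{p-1}c^p+\frac{2L}{\lambda N}.$$

Let $\Delta=c(L/N)^{1-1/p}$. If $\Delta>1$, the claim is trivial because $J\in[0,1]$. Otherwise, set
$$\lambda^\star=\frac{(L/N)^{1/p}}c=\frac{L}{N\Delta}.$$
Here $1\le L\le N$, so $\lambda^\star\in[1/N,1]$ and $\Lambda$ contains some $\lambda\in[\lambda^\star/2,\lambda^\star]$. For this stake, the right side above is at most $3\Delta+4\Delta$.

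**Part (b).** Take $w=w^\pi$ in (3). Using $(x-1/2)_+\le x^2/2$ and Lemma 2(ii),
$$\lambda(1-\gamma)\,\mathbb E[J(\pi)-J(\bar\pi)]\le\tfrac32\lambda^2C^2+\log(2|\mathcal W|)/N.$$
Substituting the stated $\lambda$ completes the proof. ∎

## C Analysis of Robust Policy Improvement

By (1), $\bar m(b_0)=\sqrt{\eta/N}\,(1-\gamma)(J(\mu)-J(\bar\pi))$. Since $\log\frac1{1-\eta}\le2\eta$, Lemma 2(ii) gives $\mathbb E[\bar m(b_0)]\le3\eta/N$. Dividing proves Theorem 2. ∎

## D Analysis of the Lower Bound

Set
$$K=\lfloor C^2/2\rfloor,\qquad N'=N+2^{-H}n,\qquad\Delta=\min\Big\{\frac{1-\gamma}2,\ H\sqrt{\frac{K\log M}{288N'}}\Big\}.$$
Then $H\ge\max\{12,V_{\max}/5\}$, $K\ge\max\{2,C^2/4\}$, $M\ge H^6K^4$ and $\gamma^{2H}\ge1/2$. It suffices to prove a lower bound of $\Delta/25$.

In the construction, each consecutive correct action raises a final success probability by order $\Delta/H$. An uninformed learner sustains only a short run of correct actions, so each episode reveals little.

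### D.1 Construction

**States.** There are $2H$ layers, followed by absorbing states $\top$ and $\bot$. A state in layer $h$ carries a vector of *marks* $m_h\in[K]^M$ and a *label* in $[3U]$, where $U$ is a large integer chosen later. Marks are drawn uniformly and independently at every step.

An instance is specified by an index $i\in[M]$ and, for each layer, a partition of the labels into three *types* of size $U$. The types are called open, won and lost. Given the type, the label is uniform within its part. The initial type is uniform.

**Transitions.** The actions are $0,1,\dots,K$. At layer $h$ the type is updated as follows.

- Action $0$ redraws the type from a law $\kappa_h$.
- If $h\le H$, the type is open and $a\notin\{0,m_{h,i}\}$, the type becomes won with probability $(h-1)/H$ and lost otherwise.
- In all other cases the type is unchanged.

With $\alpha=1-1/K$, the law on (open, won, lost) for $1\le h\le H$ is
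$$\kappa_h=\tfrac13\Big(1+\alpha,\ \ 1-\alpha\tfrac{h-1}H,\ \ 1-\alpha\big(1-\tfrac{h-1}H\big)\Big).$$
For $h=0$ and for $h>H$, let $\kappa_h$ be uniform. After the update at layer $2H$, the process enters $\top$ with probability $\frac12+\Delta\mathbf 1\{\text{type is not lost}\}$, and otherwise enters $\bot$. Let $O$ be the indicator of entering $\top$.

**Rewards.** In the layers, the reward is $\mathbf 1\{a\ne0\}$. It is $1$ at $\top$ and $0$ at $\bot$. The normalized return of an episode is therefore
$$(1-\gamma)\sum_{h=1}^{2H}\gamma^{h-1}\mathbf 1\{a_h\ne0\}+\gamma^{2H}O.$$
Each use of action $0$ costs at least $2\Delta\gamma^{2H}$.

**Behavior policy and weights.** Everywhere, $\mu$ plays $0$ with probability $1/2$ and each other action with probability $1/(2K)$. For $j\in[M]$, let $w_j=2K\cdot\mathbf 1\{a=m_{h,j}\}$ in the layers and $w_j=1$ at the absorbing states. Then $\|w_j\|_{2,\mu}^2\le2K\le C^2$.

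Let $\pi^i$ play $m_{h,i}$ in the layers and follow $\mu$ afterwards. It never changes the type, so the type stays uniform. The type also stays uniform under $\mu$. Indeed, for $h\le H$, a uniform nonzero action maps the uniform law to
$$\tfrac13\Big(1-\alpha,\ \ 1+\alpha\tfrac{h-1}H,\ \ 1+\alpha\big(1-\tfrac{h-1}H\big)\Big),$$
whose average with $\kappa_h$ is uniform. So $\pi^i$ and $\mu$ have the same state law at every time, and $w^{\pi^i}=w_i$.

Only action $0$ can leave the lost type, and it costs more than it can gain. Hence, given the types and actions of an episode, its expected return is at most
$$1-\gamma^{2H}+\gamma^{2H}\big(\tfrac12+\Delta\mathbf 1\{\text{initial type is not lost}\}\big).$$
The policy $\pi^i$ attains this bound. It is therefore optimal, with $J(\pi^i)=1-\gamma^{2H}+\gamma^{2H}(\frac12+\frac23\Delta)$. This proves property 1.

### D.2 Removing the labels

Draw $i$ and the partitions uniformly. List the $n$ offline episodes first, then the $N$ online episodes, and then one *test episode* that runs $\hat\pi$. The expected return of the test episode is $\mathbb E J(\hat\pi)$. Let $T=n+N+1$.

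Modify the process so that labels are drawn without replacement within each part. The two processes can be coupled to agree except with probability $2HT^2/U$. Choose $U$ so that this is at most $\Delta/600$.

The modified process can be generated by cutting a uniform permutation of each layer's labels into three lists. Each visit takes the next entry from the list of the current type. That entry is uniform among the unused labels, whatever the types and the history. The labels are thus independent noise, and we absorb them into the learner's randomness. Since $\frac1{24}-\frac1{600}=\frac1{25}$, it remains to prove an expected loss of $\Delta/24$ in the modified process.

In that process, the learner sees nothing about the types until $O$ is revealed. Let $\tau$ be the last layer at which an episode uses action $0$, with $\tau=0$ if there is none. Let $\ell_j$ be the number of consecutive layers $h=\tau+1,\tau+2,\dots$ with $h\le H$ and $a_h=m_{h,j}$.

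Suppose $\tau<H$ and the type is open after step $\tau$. It ends up not lost with probability $(\tau+\ell_i)/H$, whether or not a wrong action occurs. Hence, for every $\tau$, given the marks and actions,
$$\mathbb P(O=1)=\frac12+\Delta\Big(\kappa_\tau(\text{won})+\kappa_\tau(\text{open})\,\frac{\min\{\tau,H\}+\ell_i}H\Big).\tag{4}$$

If $\tau\ge1$, the conditional expected return is below $J(\pi^i)$ by at least $\gamma^{2H}\Delta$. If $\tau=0$, it is below by $\gamma^{2H}\Delta(1-\ell_i/H)/3$. Therefore
$$\text{expected loss}\ \ge\ \frac\Delta{12}\,\mathbb P(\ell_i\le H/2\text{ in the test episode}).\tag{5}$$

### D.3 Complementary lemma

Let $\beta=1/(H^3K^2)$, so that $\beta M\ge\sqrt M$.

**Lemma 3 (Runs are short).** Let $x_1,\dots,x_M\in[0,\beta]$ be fixed before an episode, and let $X=\sum_jx_j$. However the actions are chosen,
$$\mathbb E\sum_jx_j\ell_j^2\le\frac{11X+1}K.$$
If the episode follows $\mu$, the right side can be multiplied by $2^{-H}$.

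*Proof.* For $k\in[H]$, $0\le t\le H-k$ and $v\in[K]^k$, define
$$S_{t,v}=\sum_jx_j\mathbf 1\{(m_{t+1,j},\dots,m_{t+k,j})=v\},\qquad S_k^\star=\max_{t,v}S_{t,v}.$$
For any actions, $\sum_jx_j\mathbf 1\{\ell_j\ge k\}\le S_k^\star$.

The indicators in $S_{t,v}$ are independent with mean $K^{-k}$. Since $e^y-1\le(e-1)y$ on $[0,1]$,
$$\mathbb E\,e^{S_{t,v}/\beta}\le\exp\big((e-1)K^{-k}X/\beta\big).$$
There are at most $HK^k$ pairs $(t,v)$, and $\log(HK^k)\le HK$. Jensen's inequality then gives
$$\mathbb E S_k^\star\le(e-1)K^{-k}X+\beta HK.$$

Now use $\ell_j^2=\sum_{k=1}^H(2k-1)\mathbf 1\{\ell_j\ge k\}$ and $\sum_{k\ge1}(2k-1)K^{-k}\le6/K$. These give
$$\mathbb E\sum_jx_j\ell_j^2\le\frac{6(e-1)X}K+\beta H^3K\le\frac{11X+1}K.$$

Finally, every $\ell_j$ is zero unless action $0$ is avoided in layers $H+1,\dots,2H$. Under $\mu$, this event has probability $2^{-H}$ and is independent of the marks. ∎

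### D.4 Proof of Theorem 3

Let $\mathbb P_j$ be the law of the modified process when $i=j$. Let $\mathbb P_0$ be the law obtained by replacing $\ell_i$ with $0$ in (4). These laws differ only in the conditional distributions of the bits $O$.

Given the past and the current marks and actions, the means of $O$ under $\mathbb P_j$ and $\mathbb P_0$ lie in $[1/2,3/4]$. They differ by at most $2\Delta\ell_j/(3H)$. The bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ shows that their KL divergence is at most $3\Delta^2\ell_j^2/H^2$.

Let $\Gamma_t^j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ after $t$ episodes. Let $\sigma_j$ be the first $t\le n+N$ with $\Gamma_t^j>\beta M$, or $\infty$ if there is none. For $t\le T$, define
$$x_{t,j}=\Gamma_{t-1}^j\,\mathbf 1\{\sigma_j\ge t\}/M.$$
These weights are determined before episode $t$. They lie in $[0,\beta]$ and satisfy $\mathbb E_0\sum_jx_{t,j}\le1$.

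Write $\ell_{t,j}$ for $\ell_j$ in episode $t$. Given the earlier episodes, the marks and actions of episode $t$ have the same law under $\mathbb P_j$ and $\mathbb P_0$. A change of measure and Lemma 3 therefore give
$$\frac1M\sum_j\mathbb E_j\big[\mathbf 1\{\sigma_j\ge t\}\,\ell_{t,j}^2\big]=\mathbb E_0\sum_jx_{t,j}\ell_{t,j}^2\le\frac{12}K,\tag{6}$$
with an extra factor $2^{-H}$ when $t\le n$.

Let $D_j$ be the KL divergence of $\mathbb P_j$ from $\mathbb P_0$ for the record stopped after episode $\min\{\sigma_j,n+N\}$. By the chain rule and (6),
$$\frac1M\sum_jD_j\le\frac{36N'\Delta^2}{KH^2}\le\frac{\log M}8.$$

Under $\mathbb P_0$, the process $\Gamma^j$ is a nonnegative martingale with mean one. The maximal inequality gives $\mathbb P_0(\sigma_j<\infty)\le1/(\beta M)\le M^{-1/2}$. Apply data processing to the event $\{\sigma_j<\infty\}$, together with $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Since $\log M\ge17$,
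$$\frac1M\sum_j\mathbb P_j(\sigma_j<\infty)\le\frac2{\log M}\Big(\frac{\log M}8+\log2\Big)\le\frac13.$$

For the test episode, (6) and Markov's inequality give
$$\frac1M\sum_j\mathbb P_j\big(\sigma_j=\infty,\ \ell_{T,j}>H/2\big)\le\frac{48}{KH^2}\le\frac16.$$
Thus $\ell_i\le H/2$ in the test episode with probability at least $1/2$. By (5), the expected loss in the modified process is at least $\Delta/24$. The original process then has expected loss at least $\Delta/25$ on average over instances, and hence on some fixed instance. ∎

## E Analysis of the Efficient Variants

Both variants choose a function $u_k\ge0$, run Probe$(\pi_{u_k})$, and output the uniform mixture of the policies used.

### E.1 Proof of Theorem 4(a)

Start from $\theta_1=0$ with step size $\alpha=R/(\kappa\sqrt N)$, and let $u_k=\langle\theta_k,\varphi\rangle_+$. Update
$$\theta_{k+1}=\theta_k+\alpha g_k\varphi(z_k),\qquad g_k=\begin{cases}Y_k&\text{if }\langle\theta_k,\varphi(z_k)\rangle>0,\\1&\text{otherwise.}\end{cases}$$
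We claim that
$$(w^\pi(z_k)-u_k(z_k))\,Y_k\le g_k\langle\theta^\star-\theta_k,\varphi(z_k)\rangle.$$
In the first case the two sides are equal. In the second, the left side is at most $w^\pi(z_k)$, and the right side is at least $w^\pi(z_k)$.

Expanding $\|\theta_{k+1}-\theta^\star\|^2$ and summing over $k$ gives
$$\sum_kg_k\langle\theta^\star-\theta_k,\varphi(z_k)\rangle\le\frac{R^2}{2\alpha}+\frac\alpha2\sum_k\|\varphi(z_k)\|^2.$$
The right side has mean at most $R\kappa\sqrt N$. Equation (2) finishes the proof. ∎

### E.2 Proof of Theorem 4(b)

A *playout* for round $k$ is a list $\omega=(\tilde z_t,\zeta_t)_{t=k+1}^N$ of independent draws from $\mu$ and uniform signs. Define
$$F_k(z,y;\omega)=\sup_{w\in\mathcal W}\Big\{\sum_{t<k}Y_tw(z_t)+yw(z)+\sum_{t>k}\zeta_tw(\tilde z_t)\Big\},$$
$$g_k(z;\omega)=\tfrac12\big(F_k(z,1;\omega)-F_k(z,-1;\omega)\big).$$
Since $0\le w\le B$, we have $0\le g_k\le B$.

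Let $u_k$ be the average of $g_k(\cdot\,;\omega)$ over $m=\lceil B^2N\rceil$ playouts, built from offline pairs that have not been used before. This takes at most $mN^2$ pairs in total, and $2m|\mathcal A|$ oracle calls per state.

Let $\bar g_k(z)=\mathbb E_\omega g_k(z;\omega)$ and $\Psi_k=\mathbb E_\omega F_k(z_k,Y_k;\omega)$, where $\omega$ is a new independent playout. Set $\Psi_0=N\mathfrak R_N(\mathcal W)$. Convexity in $y$ gives
$$F_k(z_k,Y_k;\omega)\le\tfrac12\big(F_k(z_k,1;\omega)+F_k(z_k,-1;\omega)\big)+Y_k\,g_k(z_k;\omega).$$
The point $z_k\sim\mu$ is independent of the past, so the first term on the right has conditional mean $\Psi_{k-1}$. Hence
$$\mathbb E\Psi_k\le\mathbb E\Psi_{k-1}+\mathbb E[Y_k\bar g_k(z_k)].$$

By Lemma 1, $\mathbb E[Y_ku_k(z_k)]=0$. Therefore
$$\mathbb E[Y_k\bar g_k(z_k)]\le\mathbb E|\bar g_k(z_k)-u_k(z_k)|\le B/\sqrt m\le1/\sqrt N.$$
Finally, $\Psi_N\ge\sum_kY_kw^\pi(z_k)$, and this sum has mean $N(1-\gamma)\mathbb E[J(\pi)-J(\bar\pi)]$. Summing over $k$ proves the claim. ∎

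## F Analysis of the Use of Offline Data

### F.1 Proof of Proposition 1

**Cloning.** We use the progressive mixture of Yang and Barron (1999). Let $\hat\mu_t$ be the posterior mean policy after $t-1$ offline pairs, under the uniform prior on $\Pi$. Set $\hat\mu(\cdot|s)=\frac1n\sum_{t=1}^n\hat\mu_t(\cdot|s)$.

The posterior normalizers telescope, so $\prod_t\hat\mu_t(a_t|s_t)\ge|\Pi|^{-1}\prod_t\mu(a_t|s_t)$. Taking logarithms and expectations, and using convexity of KL,
$$\mathbb E\,\mathbb E_{s\sim\mu}\mathrm{KL}\big(\mu(\cdot|s)\,\|\,\hat\mu(\cdot|s)\big)\le\frac{\log|\Pi|}n.$$

Let $\nu=d^{\hat\mu}$ and $D^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$. Each occupancy is the law of the last pair of a trajectory stopped at an independent geometric time. Data processing and the chain rule give
$$\mathrm{KL}(\mu\|\nu)\le\sum_{t\ge0}\gamma^t\,\mathbb E^\mu\,\mathrm{KL}\big(\mu(\cdot|s_t)\|\hat\mu(\cdot|s_t)\big)=V_{\max}\,\mathbb E_{s\sim\mu}\mathrm{KL}\big(\mu(\cdot|s)\|\hat\mu(\cdot|s)\big).$$
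Thus $\mathbb E D^2\le V_{\max}\log|\Pi|/n$.

**Fine-tuning.** Run Algorithm 1 with $\hat\mu$ as the behavior policy. Given the offline data, Lemma 2 holds with $\nu$ in place of $\mu$.

Let $C=C^\pi_{\ell_2}$ and $b=b_{w^\pi,\lambda}$. Use $b\le1/2$, the inequality $\sqrt{d\nu}\le\sqrt{d\mu}+|\sqrt{d\nu}-\sqrt{d\mu}|$, and Cauchy–Schwarz to obtain
$$\|b\|_{2,\nu}^2\le2\|b\|_{2,\mu}^2+\tfrac12D^2,$$
$$\int b\,|d\mu-d\nu|\le2\|b\|_{2,\mu}D+\tfrac12D^2\le\|b\|_{2,\mu}^2+\tfrac32D^2.$$

Inequality (3) holds for any sequence of policies. Combine it with these two bounds, Lemma 2(ii) for $\nu$, and $\|b\|_{2,\mu}\le\lambda C$:
$$\lambda(1-\gamma)\,\mathbb E[J(\pi)-J(\bar\pi)]\le\tfrac72\lambda^2C^2+x,\qquad x=\frac{L_0}N+\frac{2V_{\max}\log|\Pi|}n.$$
If $C\sqrt x>1$, the claim is trivial. Otherwise $\lambda^\star=\sqrt x/C$ lies in $[x,1]\subseteq[1/N,1]$. A stake in $[\lambda^\star/2,\lambda^\star]$ then gives the bound $\frac{11}2V_{\max}C\sqrt x$. ∎

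### F.2 Proof of Proposition 2

Define
$$\mathcal L(w,v)=\mathbb E_\mu\big[v(s)-\gamma v(s')+w(s,a)\big(r+\gamma v(s')-v(s)\big)\big],$$
and let $\hat{\mathcal L}$ be its average over the offline data. Every occupancy $d$ satisfies $\mathbb E_d[v(s)-\gamma v(s')]=(1-\gamma)\mathbb E_\rho[v]$. This identity and Lemma 1 give
$$\mathcal L(w^\pi,v)=J(\pi)\ \text{ for every }v,\qquad\mathcal L(w,V^{\pi_w})=J(\pi_w)\ \text{ for every }w.$$
The summands are $O(V_{\max}B)$ in absolute value and have second moment $O(V_{\max}^2C^2)$. By Bernstein's inequality and a union bound, $|\hat{\mathcal L}-\mathcal L|\le\varepsilon$ on $\mathcal W\times\mathcal V$ with probability at least $1-\delta$.

The procedure has three steps.

1. Compute $U=\max_{w\in\mathcal W}\min_{v\in\mathcal V}\hat{\mathcal L}(w,v)$, and let $\hat w$ be a maximizer.
2. Run $\pi_{\hat w}$ for $\lceil\log(2/\delta)/(2\varepsilon^2)\rceil$ episodes. Let $\hat J$ be the average reward at independent geometric times, drawn as in Probe.
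3. If $\hat J\ge U-2\varepsilon$, return $\pi_{\hat w}$. Otherwise run Algorithm 1 to accuracy $\varepsilon$ with failure probability $\delta$.

By Hoeffding's inequality, $|\hat J-J(\pi_{\hat w})|\le\varepsilon$ with probability at least $1-\delta$. Work on both concentration events. Taking $w=w^\pi$ shows that $U\ge J(\pi)-\varepsilon$, whatever $\mathcal V$ is.

If the test in step 3 passes, then $J(\pi_{\hat w})\ge U-3\varepsilon\ge J(\pi)-4\varepsilon$. If it fails, Theorem 1(a) gives the stated accuracy and budget. Finally, if $V^{\pi_{\hat w}}\in\mathcal V$, then
$$U\le\hat{\mathcal L}(\hat w,V^{\pi_{\hat w}})\le J(\pi_{\hat w})+\varepsilon\le\hat J+2\varepsilon,$$
so the test passes and no further episodes are used. ∎
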